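# Dissipative systems: intersections, convexity and RLC realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonzero autonomous behavior can be the intersection of a strictly dissipative behavior and a strictly anti-dissipative one. We determine the behaviors for which this happens, for linear time-invariant differential systems and a constant nonsingular supply rate.

We first treat feedback loops, in which the input cardinalities of the two halves add up to the number of variables. Both halves and both storage functions are unknown, yet the problem is convex. The halves exist if and only if a linear matrix inequality (LMI) is feasible, and the set of all such pairs is then contractible. We also find the rank conditions under which both halves can be chosen controllable. When the halves have fewer inputs, only the location and the geometric multiplicities of the modes matter. Together, these results classify the strict intersections whose existence was shown by Selvaraj, Belur and Abdulrazak.

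We then show that constraining only one half makes the problem hard. It is NP-hard to decide whether a stable autonomous behavior is a well-posed loop of an arbitrary controller and a passive plant of maximal input cardinality.

Finally, we characterize the behaviors that appear on the wires of a well-posed connection of two RLC networks with transformers, with or without gyrators. For behaviors without static laws, the criterion is again an LMI.

## 1 Introduction

The passivity and small gain theorems start from two systems that are dissipative with respect to opposite supply rates, and draw conclusions about their interconnection. Behavioral versions are given in [15] and, recently, in [12]. This paper concerns the inverse problem. We are given only the free motions of a closed loop, measured at the place where the loop is closed. Could they have been produced by two such systems?

The question is suggested by a result of Selvaraj, Belur and Abdulrazak [13, Section 9]. They examined whether dissipativity of an uncontrollable behavior can be defined by embedding it in a controllable dissipative one. As an argument against this definition, they constructed nonzero behaviors $\mathfrak B=\mathfrak B_+\cap\mathfrak B_-$ with $\mathfrak B_\pm$ controllable and strictly $\pm\Sigma$-dissipative, and proved that every such $\mathfrak B$ is autonomous. They did not ask which autonomous behaviors arise, and we know of no later work that does. Converse results such as [8, 9] start from given subsystems, and the realization theory of Hughes [5, 6, 7] concerns the port behavior of a single network. Here neither subsystem is given, and we are not told which states belong to which.

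Our main result is that, for a feedback loop with strictly dissipative halves, the question is equivalent to an LMI (Theorem 3.3). A pair of halves corresponds to an involution in a finite-dimensional algebra attached to $\mathfrak B$, and dissipativity of both halves is a linear inequality on this involution. The quadratic constraint of being an involution can then be dropped without loss. Theorem 3.4 adds controllability and treats all input cardinalities, which gives the complete list of the strict intersections of [13].

If only one half must be dissipative, the problem becomes NP-hard (Theorem 7.1). A non-strict form of the LMI describes the autonomous behaviors of well-posed connections of two passive networks, subject to a spectral side condition when static laws are present (Theorem 8.2). Network realization of autonomous behaviors was pointed out as a neglected topic in [13, Section 10].

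Three ingredients are borrowed. The involution of a loop is $2\Pi-I$, where $\Pi$ is the parallel projection studied in [2]. Decomposing a module by means of an endomorphism is the idea of Fitting's lemma. The matrices satisfying a common strict Lyapunov inequality form a convex cone closed under the matrix sign function, a fact central to [1].

## 2 Preliminaries

Throughout, $\Sigma\in\mathbb R^{\mathtt w\times\mathtt w}$ is symmetric and nonsingular. The numbers of positive and negative eigenvalues of a Hermitian matrix are denoted by $\sigma_\pm(\cdot)$, and $\sigma_\pm:=\sigma_\pm(\Sigma)$. We put $\mathbb I:=j\mathbb R\cup\{\infty\}$ and $\operatorname{He}M:=M+M^*$.

A square matrix $M$ is *hyperbolic* if it has no eigenvalue on $j\mathbb R$. Its spectral subspaces for the open right and left half-planes are then written $\mathcal X_+(M)$ and $\mathcal X_-(M)$. A statement containing $\pm$ is asserted for both signs.

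### 2.1 The behavioral approach

The facts in this subsection and the next are standard; see [10, 14]. A behavior $\mathfrak B\in\mathfrak L^{\mathtt w}$ is the set of smooth solutions $w:\mathbb R\to\mathbb R^{\mathtt w}$ of $R(\frac d{dt})w=0$, where $R$ is a real polynomial matrix. Its input cardinality is $\mathtt m(\mathfrak B)=\mathtt w-\operatorname{rank}R$, and it is autonomous if $\mathtt m(\mathfrak B)=0$. A *law* of $\mathfrak B$ is a polynomial row vector that annihilates $\mathfrak B$. The laws are the polynomial combinations of the rows of $R$.

We take $R$ *row reduced*, meaning that its leading row coefficient matrix has full row rank. The row degrees then depend only on $\mathfrak B$ and are called its *lags*. Every law of degree at most $d$ is a combination $\sum c_ir_i$ of the rows $r_i$ of $R$ with $\deg c_i+\deg r_i\le d$.

For $\lambda\in\mathbb C$, let $\mathfrak B(\lambda):=\ker R(\lambda)\subseteq\mathbb C^{\mathtt w}$. Let $\mathfrak B(\infty)$ be the kernel of the leading row coefficient matrix. It is the limit of $\mathfrak B(\lambda)$ as $\lambda\to\infty$.

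We have $\dim\mathfrak B(\lambda)=\mathtt m(\mathfrak B)$ except at finitely many $\lambda\in\mathbb C$, where the dimension is larger. These points are the *uncontrollable modes*, or simply the *modes* if $\mathfrak B$ is autonomous. Following [13], put
$$\mathtt k(\mathfrak B):=\max_{\lambda\in\mathbb C}\dim\mathfrak B(\lambda)-\mathtt m(\mathfrak B).$$
A behavior is controllable if and only if $\mathtt k(\mathfrak B)=0$, and if and only if it is the image of an operator $M(\frac d{dt})$.

### 2.2 States

Every behavior has a *minimal state representation*
$$E\dot x-Fx+Gw=0. \tag{1}$$
Minimality means that $E$ has full column rank, $[E\ \ G]$ has full row rank, and $\lambda E-F$ has full column rank for every $\lambda\in\mathbb C$. The representation is unique up to $(E,F,G)\mapsto(UEV,UFV,UG)$ with $U,V$ nonsingular. It is equivalent in this sense to an observable input/state/output representation.

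If there are $n$ states, then (1) has $n+\mathtt w-\mathtt m(\mathfrak B)$ rows. The state is observable from $w$. The values of $(\dot x,x,w)$ along trajectories fill $\ker[E\ \ {-F}\ \ G]$, and
$$\mathfrak B(\lambda)=\{v\mid Gv\in\operatorname{im}(\lambda E-F)\},\qquad \mathfrak B(\infty)=\{v\mid Gv\in\operatorname{im}E\}.$$

An autonomous behavior has a representation
$$\dot x=Ax,\qquad w=Cx,\qquad A\in\mathbb R^{n\times n},\quad (C,A)\text{ observable}. \tag{2}$$
This is (1) with $E=\operatorname{col}(I,0)$, $F=\operatorname{col}(A,C)$ and $G=\operatorname{col}(0,I)$. The modes are the eigenvalues of $A$, and $\mathtt k(\mathfrak B)$ is their largest geometric multiplicity.

### 2.3 Indefinite linear algebra

We use Lyapunov's theorem, and the fact that the orthogonal companion of a maximal nonpositive subspace is maximal nonnegative [4], in the following form.

**Proposition 2.1.**

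1. *Let all eigenvalues of $T$ have positive real part. Then $H\mapsto\operatorname{He}(TH)$ is a bijection of the Hermitian matrices, and $\operatorname{He}(TH)\ge0$ implies $H\ge0$. The same implication holds with strict inequalities.*
2. *Let $\Theta$ be Hermitian and nonsingular, and let $N$ have full row rank $r$. If $N\Theta^{-1}N^*\le0$, then $r\le\sigma_-(\Theta)$. If $r=\sigma_-(\Theta)$, then $N\Theta^{-1}N^*$ is negative (semi)definite if and only if $\Theta$ is positive (semi)definite on $\ker N$.*

### 2.4 Dissipativity

A behavior is *strictly $\Sigma$-dissipative* if there are an $\epsilon>0$ and a quadratic form $Q_\Psi(w)$ in $w$ and its derivatives such that
$$\tfrac d{dt}Q_\Psi(w)\le w^T\Sigma w-\epsilon\|w\|^2\qquad\text{for all }w\in\mathfrak B. \tag{3}$$
No sign is imposed on $Q_\Psi$. For controllable behaviors, (3) is equivalent by [16] to the integral condition used in [13].

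Given (1), a symmetric matrix $K$ is a *storage matrix* if the form $w^T\Sigma w-2x^TK\dot x$ is nonnegative on $\ker[E\ \ {-F}\ \ G]$. It is a *strict* storage matrix if the form is positive definite there, which implies (3). We call $\mathfrak B$ *$\Sigma$-passive* if it has a positive definite storage matrix.

**Proposition 2.2** (Kalman–Yakubovich–Popov lemma; see [11]). *Let $A,B,M$ be real, with $A$ hyperbolic and $M$ symmetric. Then $M$ is positive definite on the image of $\operatorname{col}((\lambda I-A)^{-1}B,I)$ for all $\lambda\in\mathbb I$ if and only if some real symmetric $K$ satisfies*
$$M-\begin{bmatrix}A^TK+KA&KB\\B^TK&0\end{bmatrix}>0.$$

The next two lemmas restate known facts in our notation. The first does not use nonsingularity of $\Sigma$.

**Lemma 2.3.** *If $\mathfrak B$ is strictly $\Sigma$-dissipative (respectively, $\Sigma$-passive), then $\Sigma$ is positive definite (respectively, semidefinite) on $\mathfrak B(\lambda)$ for all $\lambda\in\mathbb I$. Conversely, if $\Sigma$ is positive definite on these spaces and $\mathfrak B$ has no uncontrollable mode on $j\mathbb R$, then $\mathfrak B$ has a nonsingular strict storage matrix.*

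**Proof.** Let $v\in\mathfrak B(j\omega)$, and add the inequalities (3) for the real and imaginary parts of $ve^{j\omega t}$. The two storage terms add up to a constant, so $v^*\Sigma v\ge\epsilon\|v\|^2$. The bound passes to $\mathfrak B(\infty)$ by continuity. In the passive case the same argument applies with $\epsilon=0$.

For the converse, take an observable input/state/output representation and apply a state feedback that makes the state matrix hyperbolic. At each $\lambda\in\mathbb I$, the transfer matrix from the new input to $w$ has its image in $\mathfrak B(\lambda)$, and it is injective by observability. Proposition 2.2 gives a strict storage matrix. A small perturbation makes it nonsingular. $\square$

**Lemma 2.4.** *Consider (1), let $P$ be symmetric and nonsingular, and put*
$$H:=-G\Sigma^{-1}G^T-\operatorname{He}(FPE^T).$$
*If $H\ge0$, then $\mathtt m(\mathfrak B)\ge\sigma_+$. If $\mathtt m(\mathfrak B)=\sigma_+$, then $P^{-1}$ is a storage matrix if and only if $H\ge0$, and a strict one if and only if $H>0$.*

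**Proof.** Let $\Theta$ be the matrix of the form $w^T\Sigma w-2x^TP^{-1}\dot x$ in the variables $(\dot x,x,w)$, and let $N=[E\ \ {-F}\ \ G]$. Then $\sigma_-(\Theta)=n+\sigma_-$ and $N\Theta^{-1}N^T=-H$. Since $N$ has $n+\mathtt w-\mathtt m(\mathfrak B)$ rows, Proposition 2.1(2) gives both claims. $\square$

## 3 Intersections of dissipative behaviors: main results

**Problem 3.1.** Given $\mathfrak B\in\mathfrak L^{\mathtt w}$, decide whether $\mathfrak B=\mathfrak B_+\cap\mathfrak B_-$ for some controllable, strictly $\pm\Sigma$-dissipative behaviors $\mathfrak B_\pm$.

The main case is that of a feedback loop. We treat it first, without asking for controllability.

**Definition 3.2.** A *splitting* of $\mathfrak B$ is a pair $(\mathfrak B_+,\mathfrak B_-)$ of behaviors, called its *halves*, such that
$$\mathfrak B=\mathfrak B_+\cap\mathfrak B_-,\qquad \mathfrak B_+(\infty)\oplus\mathfrak B_-(\infty)=\mathbb C^{\mathtt w}.$$
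It is *strict* if $\mathfrak B_\pm$ is strictly $\pm\Sigma$-dissipative, and *passive* if $\mathfrak B_\pm$ is $\pm\Sigma$-passive.

The direct sum condition is the usual well-posedness of a loop. If $R_\pm$ are row reduced representations of the halves, it says that $\operatorname{col}(R_+,R_-)$ is square and row reduced. In particular, $\mathfrak B$ is autonomous. By Lemma 2.3, a strict or passive splitting has $\mathtt m(\mathfrak B_\pm)=\sigma_\pm$.

In the strict case, well-posedness follows from the input count alone. Indeed, Lemma 2.3 gives
$$\mathtt m(\mathfrak B_\pm)\le\dim\mathfrak B_\pm(\lambda)\le\sigma_\pm,\qquad \mathfrak B_+(\lambda)\cap\mathfrak B_-(\lambda)=0\qquad(\lambda\in\mathbb I).$$
If $\mathtt m(\mathfrak B_+)+\mathtt m(\mathfrak B_-)=\mathtt w$, all these inequalities are equalities. The pair is then a splitting, and neither half has an uncontrollable mode on $j\mathbb R$.

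For autonomous $\mathfrak B=\ker R(\frac d{dt})$, define the algebra
$$\mathcal A(\mathfrak B):=\{S\in\mathbb R^{\mathtt w\times\mathtt w}(\xi)\mid S\text{ is proper and }RSR^{-1}\text{ is polynomial}\}.$$
Thus a proper $S$ belongs to $\mathcal A(\mathfrak B)$ when $rS$ is a law of $\mathfrak B$ for every law $r$.

**Theorem 3.3.** *Let $\mathfrak B$ be autonomous, with representation (2). The following are equivalent.*

1. *$\mathfrak B$ has a strict splitting.*
2. *$A$ is hyperbolic, and some $S\in\mathcal A(\mathfrak B)$ satisfies $\operatorname{He}(\Sigma S(\lambda))>0$ for all $\lambda\in\mathbb I$.*
3. *There are real matrices $X,L,D$ and $Y=Y^T$ such that*
$$AX-XA=L\Sigma C,\qquad CX=D\Sigma C, \tag{4}$$
*and the matrix*
$$\mathcal L:=\begin{bmatrix}-AY-YA^T&L-YC^T\\L^T-CY&D+D^T\end{bmatrix} \tag{5}$$
*is positive definite.*

*Suppose these statements hold. Then the strict splittings correspond bijectively to the solutions $S$ in statement 2 with $S^2=I$, and these solutions form a contractible set. If $A$ is Hurwitz, every strict splitting is passive.*

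For the second result we need some notation. For a lag $d$ of $\mathfrak B$, let $R_d$ consist of the rows of $R$ of degree at most $d$, and put
$$\Delta_d:=R_d(0)\Sigma^{-1}R_d(0)^T.$$
The rows of $R_d$ are a basis of the module generated by the laws of degree at most $d$. Hence the rank of $R_d(\lambda)$ and the inertia of $\Delta_d$ do not depend on the choice of the row reduced matrix $R$.

**Theorem 3.4.** *Let $\mathfrak B\in\mathfrak L^{\mathtt w}$, and let $m_+,m_-$ be nonnegative integers. There exist controllable, strictly $\pm\Sigma$-dissipative behaviors $\mathfrak B_\pm$ with $\mathtt m(\mathfrak B_\pm)=m_\pm$ and $\mathfrak B=\mathfrak B_+\cap\mathfrak B_-$ if and only if the following hold.*

1. *$\mathfrak B$ is autonomous and has no mode on $j\mathbb R$.*
2. *$\mathtt k(\mathfrak B)\le m_\pm\le\sigma_\pm$.*
3. *If $m_++m_-=\mathtt w$, then the LMI of Theorem 3.3 is feasible, and for every lag $d$ and every mode $\lambda$,*
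$$\operatorname{rank}R_d(\lambda)\ge\max\{\sigma_+(\Delta_d),\sigma_-(\Delta_d)\}. \tag{6}$$

Taking $m_\pm=\mathtt k(\mathfrak B)$ solves Problem 3.1.

**Corollary 3.5.** *The answer to Problem 3.1 is affirmative if and only if $\mathfrak B$ is autonomous, has no mode on $j\mathbb R$, satisfies $\mathtt k(\mathfrak B)\le\min(\sigma_+,\sigma_-)$, and, in the case $2\mathtt k(\mathfrak B)=\mathtt w$, also satisfies the LMI and (6).*

**Remark.** The last case includes every nonzero autonomous one-port behavior that satisfies the other conditions. Example 5.1 shows that the LMI is a real restriction there.

We prepare the proofs with two lemmas. Put $O(\xi):=C(\xi I-A)^{-1}$.

**Lemma 3.6.** *The elements of $\mathcal A(\mathfrak B)$ are the matrices*
$$S=(D+OL)\Sigma \tag{7}$$
*with $(X,L,D)$ satisfying (4). For such an $S$ we have $SO=OX$. The characteristic polynomial of $S(\lambda)$ is independent of $\lambda$, equals that of $D\Sigma$, and annihilates $X$.*

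**Proof.** A strictly proper rational vector $f$ is the Laplace transform of an exponential polynomial $w$. For a polynomial matrix $N$, we have $N(\frac d{dt})w=0$ if and only if $Nf$ is polynomial. This has two consequences:

(a) A strictly proper $f$ has $Rf$ polynomial if and only if $f=Ox_0$ for a constant $x_0$.

(b) A polynomial row $r$ is a law if and only if $rO$ is polynomial.

By (a), a proper $S$ has $RS$ polynomial exactly when it has the form (7). By (b), the rows of $RS$ are then laws exactly when $RSO$ is polynomial. By (a) again, this means that $SO=OX$ for a constant $X$. Multiplying on the right by $\xi I-A$ turns this equation into
$$D\Sigma C+OL\Sigma C=CX+O(AX-XA),$$
which is equivalent to (4) by observability.

The coefficients of the characteristic polynomial $\chi$ of $S$ are proper rational functions. They are also polynomials, since $S$ is similar to $RSR^{-1}$. Hence they are constant, and evaluation at $\infty$ identifies $\chi$. Finally, $O\chi(X)=\chi(S)O=0$, so $\chi(X)=0$. $\square$

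It is convenient to write (4) and (5) in terms of the matrices $E,F,G$ that belong to (2). With
$$T:=\begin{bmatrix}X&L\Sigma\\0&D\Sigma\end{bmatrix},$$
they read
$$TE=EX,\qquad TF=FX,\qquad \mathcal L=\operatorname{He}\big(TG\Sigma^{-1}G^T-FYE^T\big). \tag{8}$$
Conversely, $TE=EX$ forces $T$ to have this triangular form.

We may use (8) with any minimal state representation of $\mathfrak B$. Indeed, passing to $(UEV,UFV,UG)$ replaces $T,X,Y,\mathcal L$ by $UTU^{-1}$, $V^{-1}XV$, $V^{-1}YV^{-T}$, $U\mathcal LU^T$.

**Lemma 3.7.** *Let $S\in\mathcal A(\mathfrak B)$ be given by (7), with $D\Sigma$ hyperbolic. There is a unique splitting of $\mathfrak B$ such that*
$$\mathfrak B_\pm(\lambda)=\mathcal X_\pm(S(\lambda)) \tag{9}$$
*for every $\lambda\in\mathbb C\cup\{\infty\}$ that is not a mode of $\mathfrak B$. We call it the splitting defined by $S$.*

**Proof.** By Lemma 3.6, $X$ and $T$ are hyperbolic. Choose real bases in which
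$$T=\operatorname{diag}(-T_+,T_-),\qquad X=\operatorname{diag}(-X_+,X_-), \tag{10}$$
where all eigenvalues of $T_\pm$ and $X_\pm$ have positive real part. By (8), the off-diagonal blocks of $E$ and $F$ intertwine matrices with disjoint spectra, so they vanish. Thus
$$E=\operatorname{diag}(E_+,E_-),\qquad F=\operatorname{diag}(F_+,F_-),\qquad G=\operatorname{col}(G_+,G_-). \tag{11}$$

Let $\mathfrak B_\pm$ be the behavior represented by $E_\pm\dot x_\pm-F_\pm x_\pm+G_\pm w=0$. Then $\mathfrak B=\mathfrak B_+\cap\mathfrak B_-$, and both representations inherit minimality. Since $[E\ \ G]$ is square, a count of rows gives $\mathtt m(\mathfrak B_+)+\mathtt m(\mathfrak B_-)=\mathtt w$. Since it is injective, $\mathfrak B_+(\infty)\cap\mathfrak B_-(\infty)=0$. So we have a splitting.

To prove (9), fix a finite $\lambda$ that is not a mode. Let $\Phi$ be the map whose matrix in the original basis is $[O(\lambda)\ \ I]$. By (7) and $SO=OX$,
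$$\Phi(\lambda E-F)=0,\qquad \Phi G=I,\qquad \Phi T=S(\lambda)\Phi. \tag{12}$$
If $v\in\mathfrak B_+(\lambda)$, there is an $x$ for which $y=(\lambda E-F)x+Gv$ has first block zero in (11). Then $y\in\mathcal X_+(T)$, and therefore $v=\Phi y\in\mathcal X_+(S(\lambda))$. In the same way, $\mathfrak B_-(\lambda)\subseteq\mathcal X_-(S(\lambda))$. Both inclusions are equalities by dimension, and they extend to $\infty$ by continuity.

For uniqueness, consider any splitting. A law of $\mathfrak B$ has the form $r=c_+R_++c_-R_-$. For large $\lambda$, the restriction of $R_-(\lambda)$ to $\mathfrak B_+(\lambda)$ is bijective. So $c_-=0$ if and only if $r(\lambda)$ annihilates $\mathfrak B_+(\lambda)$ for all large $\lambda$. Hence (9) determines the laws of $\mathfrak B_+$, and likewise those of $\mathfrak B_-$. $\square$

## 4 Proof of the main result: Theorem 3.3

The central step covers passive splittings as well as strict ones. The passive case is needed in Section 8.

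**Lemma 4.1.** *A splitting of $\mathfrak B$ is strict if and only if it is defined by a solution of (4) with $D\Sigma$ hyperbolic and $\mathcal L>0$ for some $Y=Y^T$. It is passive if and only if the same holds with $\mathcal L\ge0$ and $Y>0$. In both cases the solution can be chosen with $S^2=I$.*

**Proof. If part:** Use the bases of (10) and (11), and let $Y_\pm$ be the diagonal blocks of $Y$. Define symmetric matrices $P_\pm$ and $H_\pm$ by
$$X_\pm P_\pm+P_\pm X_\pm^T=Y_\pm,\qquad H_\pm:=\mp G_\pm\Sigma^{-1}G_\pm^T-\operatorname{He}(F_\pm P_\pm E_\pm^T). \tag{13}$$
Since $T_\pm E_\pm=E_\pm X_\pm$ and $T_\pm F_\pm=F_\pm X_\pm$, we have
$$\operatorname{He}(T_\pm H_\pm)=\operatorname{He}\Big(\mp T_\pm G_\pm\Sigma^{-1}G_\pm^T-F_\pm(X_\pm P_\pm+P_\pm X_\pm^T)E_\pm^T\Big).$$
By (8) and (13), these two matrices are the diagonal blocks of $\mathcal L$.

Now apply Proposition 2.1(1). If $\mathcal L\ge0$ and $Y>0$, then $H_\pm\ge0$ and $P_\pm>0$. If $\mathcal L>0$, then $H_\pm>0$, and we may perturb $P_\pm$ to be nonsingular while keeping this inequality.

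In either case Lemma 2.4, applied with $\pm\Sigma$, gives $\mathtt m(\mathfrak B_\pm)\ge\sigma_\pm$. The input cardinalities add up to $\mathtt w$, so equality holds. The second part of Lemma 2.4 shows that $P_\pm^{-1}$ are storage matrices of the required kind.

**Only if part:** Take minimal state representations of the halves and stack them as in (11). By well-posedness, $[E\ \ G]$ is square and injective. So the stack is a minimal state representation of $\mathfrak B$.

Choose nonsingular storage matrices $P_\pm^{-1}$ for the halves. In the passive case take them positive definite. In the strict case take them strict, which is possible by Lemma 2.3 and the discussion after Definition 3.2. By Lemma 2.4, the matrices $H_\pm$ in (13) are positive semidefinite, and positive definite in the strict case. Put
$$T=\operatorname{diag}(-I,I),\qquad X=\operatorname{diag}(-I,I),\qquad Y=2\operatorname{diag}(P_+,P_-).$$
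Then $TE=EX$ and $TF=FX$. The off-diagonal block of $\mathcal L$ is
$$-G_+\Sigma^{-1}G_-^T+G_+\Sigma^{-1}G_-^T=0,$$
so $\mathcal L=2\operatorname{diag}(H_+,H_-)$. Since $T^2=I$, (12) gives $S^2=I$. The construction in Lemma 3.7 returns the given splitting. $\square$

**Proof of Theorem 3.3.** If $\mathcal L>0$, then $AY+YA^T<0$ and $\operatorname{He}(\Sigma\cdot D\Sigma)>0$. Testing these inequalities on eigenvectors shows that $A$ and $D\Sigma$ are hyperbolic. Statements 1 and 3 are therefore equivalent by Lemma 4.1.

For $S$ as in (7), we have $\operatorname{He}(\Sigma S)=\Sigma\operatorname{He}(D+OL)\Sigma$. Apply Proposition 2.2 to the pair $(A^T,C^T)$ and the matrix
$$M=\begin{bmatrix}0&L\\L^T&D+D^T\end{bmatrix}.$$
For hyperbolic $A$, it says that $\operatorname{He}(D+OL)>0$ on $\mathbb I$ if and only if $\mathcal L>0$ for some $Y$. With Lemma 3.6, this proves that statements 2 and 3 are equivalent.

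Let $\mathcal C$ be the convex set of solutions in statement 2. By Lemma 4.1, each $S\in\mathcal C$ defines a strict splitting, and each strict splitting is defined by an involution $S_0\in\mathcal C$. This involution is unique, since by (9) it equals $\pm I$ on $\mathfrak B_\pm(\lambda)$.

The resulting map $S\mapsto S_0$ is, at each $\lambda\in\mathbb I$, the matrix sign function, which is continuous on hyperbolic matrices. As $\mathcal A(\mathfrak B)$ is finite-dimensional, the map is a continuous retraction of $\mathcal C$ onto its involutions. A retract of a nonempty convex set is contractible.

Finally, if $A$ is Hurwitz, then $AY+YA^T<0$ forces $Y>0$. Every strict splitting is then passive by Lemma 4.1. $\square$

The proof is constructive. From any solution of the LMI, a block diagonalization gives the two halves, and the Lyapunov equations in (13) give their storage functions.

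Convexity survives when dissipation margins are prescribed.

**Corollary 4.2.** *Let $\mathfrak B$ be as in (2), and let $Q=Q^T\ge0$. There is a splitting with $\mathfrak B_\pm$ strictly $(\pm\Sigma-Q)$-dissipative if and only if $A$ is hyperbolic and some $S\in\mathcal A(\mathfrak B)$ satisfies the convex constraint*
$$\operatorname{He}(\Sigma S)-Q-S^*QS>0\quad\text{on }\mathbb I. \tag{14}$$

**Proof.** Such a splitting is strict. Let $S$ be its involution. At $v=v_++v_-$ with $v_\pm\in\mathfrak B_\pm(\lambda)$, the form in (14) has the value
$$2v_+^*(\Sigma-Q)v_++2v_-^*(-\Sigma-Q)v_-.$$
This is positive for $v\ne0$ by Lemma 2.3.

Conversely, a solution of (14) lies in $\mathcal C$ and so defines a strict splitting. It also satisfies
$$\operatorname{He}\big((\Sigma\mp Q)S\big)>(S\mp I)^*Q(S\mp I)\ge0.$$
Restrict this inequality to $\mathcal X_\pm(S(\lambda))$. Proposition 2.1(1) shows that $\pm\Sigma-Q$ is positive definite there. Now apply (9) and Lemma 2.3. $\square$

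For example, take $\Sigma=\operatorname{diag}(I,-I)$ and $Q=\epsilon I$ with $0\le\epsilon<1$. For stable $\mathfrak B$, condition (14) decides whether $\mathfrak B$ is a loop of two stable systems whose gains are both below $\sqrt{(1-\epsilon)/(1+\epsilon)}$.

## 5 Examples

The first example shows that being equal to an intersection is more restrictive than being contained in one.

**Example 5.1.** Let $\Sigma=\operatorname{diag}(1,-1)$, and let $\mathfrak B$ be given by
$$\dot w=Aw,\qquad A=\begin{bmatrix}-\epsilon&a\\-b&-\epsilon\end{bmatrix},\qquad 0<a\le b,\quad\epsilon>0.$$
This behavior is stable, and $\mathtt k(\mathfrak B)=1$. Put $\delta=(\xi+\epsilon)^2+ab$ and $M_0=\operatorname{col}(a,\xi+\epsilon)$. Then $\mathfrak B$ is the image of $\ker\delta(\frac d{dt})$ under $M_0(\frac d{dt})$. It therefore lies in the two controllable behaviors with image representation matrices $M_0+c\delta e_1$ and $M_0+c\delta e_2$. For large $c$, these are strictly $\Sigma$-dissipative and strictly $(-\Sigma)$-dissipative, respectively.

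Both lags equal $1$, so each half of a strict splitting has a single law $r=z(\xi I-A)$, with $z$ a real row. Writing $q(z)=z\Sigma z^T$, we have
$$r(j\omega)\Sigma^{-1}r(j\omega)^*=\omega^2q(z)+q(zA).$$
By Proposition 2.1(2), we need $q(z)$ and $q(zA)$ both positive for one $z$, and both negative for another.

The first requirement is met by $z=(1,t)$ with $t$ slightly below $1$. For the second we may take $z=(-t,1)$ with $|t|<1$, and then
$$q(zA)=\big(b-\epsilon-(a+\epsilon)t\big)\big(b+\epsilon+(a-\epsilon)t\big).$$
The second factor is positive. Hence a strict splitting exists if and only if
$$2\epsilon>b-a.$$
For weaker damping, the answer to Problem 3.1 is negative. By Corollary 3.5, it becomes affirmative if we append a third variable that is identically zero, with either sign in the supply rate.

The second example illustrates the non-strict case of Lemma 4.1.

**Example 5.2.** Let $w=(v,i)$ and $w^T\Sigma w=2vi$. Consider the oscillation $\dot v=i$, $\frac{di}{dt}=-v$, with $C=I$. The matrices
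$$X=\begin{bmatrix}-1&0\\0&1\end{bmatrix},\qquad D=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad L=Y=2I$$
satisfy (4) with $\mathcal L=0$. The halves are $\dot v=i$ and $\frac{di}{dt}=-v$, that is, a capacitor and an inductor. Equation (13) gives the storage functions $v^2$ and $i^2$.

## 6 Controllable halves: proof of Theorem 3.4

Suppose that $\mathfrak B_\pm$ exist. By Lemma 2.3, $m_\pm\le\sigma_\pm$, and $\mathfrak B(\lambda)=\mathfrak B_+(\lambda)\cap\mathfrak B_-(\lambda)=0$ on $j\mathbb R$. By controllability, $\dim\mathfrak B(\lambda)\le\dim\mathfrak B_\pm(\lambda)=m_\pm$ for every $\lambda$. So conditions 1 and 2 are necessary. We assume them from now on and distinguish two cases.

### 6.1 The case $m_++m_-=\mathtt w$

The required pair is a strict splitting. By Theorem 3.3, it remains to show the following: if a strict splitting exists, then one with controllable halves exists if and only if (6) holds.

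Take any strict splitting, and use $R=\operatorname{col}(R_+,R_-)$. Suppose $R_d$ contains $a_d$ rows of $R_+$ and $b_d$ rows of $R_-$. By Lemma 2.3 and Proposition 2.1(2),
$$R_+(0)\Sigma^{-1}R_+(0)^T<0,\qquad R_-(0)\Sigma^{-1}R_-(0)^T>0.$$
Thus $\Delta_d$ has a negative definite diagonal block of size $a_d$ and a complementary positive definite block of size $b_d$. It follows that
$$a_d=\sigma_-(\Delta_d),\qquad b_d=\sigma_+(\Delta_d).$$
In particular, the lags of both halves are determined by $\mathfrak B$ and $\Sigma$. If the halves are controllable, then $R_\pm(\lambda)$ have full row rank for all $\lambda$, and (6) follows.

Conversely, assume (6). Let $d_1\le d_2\le\cdots$ be the row degrees of $R_+$. Let $\mathcal V$ be the finite-dimensional real space of matrices, of the size of $R_+$, whose $i$-th row is a law of $\mathfrak B$ of degree at most $d_i$.

Fix a mode $\lambda$. We have $\operatorname{rank}R_{d_i}(\lambda)\ge a_{d_i}\ge i$. So we can successively pick a row from each $R_{d_i}$ in such a way that the chosen rows are independent at $\lambda$. Hence some maximal minor, evaluated at $\lambda$, is a nonzero polynomial function on $\mathcal V$.

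There are finitely many modes. So arbitrarily close to $R_+$ there is an $R_+'\in\mathcal V$ with full row rank at every mode. Choose $R_-'$ in the same way.

For small perturbations, $R'=\operatorname{col}(R'_+,R'_-)$ is row reduced with the same row degrees as $R$. Its rows are laws, so $R'=UR$ with $U$ polynomial. Since $\deg\det R'=\deg\det R$, the matrix $U$ is unimodular. Thus $R'_\pm$ define a splitting of $\mathfrak B$.

Its halves are controllable, because $R'(\lambda)$ is nonsingular away from the modes. Definiteness of $\Sigma$ on the spaces $\mathfrak B_\pm(\lambda)$ persists under small perturbations, because $\mathbb I$ is compact. The new splitting is therefore strict by Lemma 2.3. $\square$

### 6.2 The case $m_++m_-<\mathtt w$

We first construct two controllable behaviors with intersection $\mathfrak B$. We then make them dissipative without changing their intersection. If $m_++m_-=0$, then $\mathfrak B=0$ and there is nothing to prove, so we exclude this case.

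Put $k=\mathtt k(\mathfrak B)$. The Smith form gives
$$R=U\operatorname{diag}(\delta_1,\dots,\delta_k,1,\dots,1)V^{-1}$$
with $U,V$ unimodular. Let $\delta=\delta_1\cdots\delta_k$, and let $v_i$ be the columns of $V$. Define $M^0=[M^0_+\ \ M^0_-]$ as follows:

- $M_+^0$ has the columns $v_1,\dots,v_{m_+}$;
- $M_-^0$ has the columns $v_i+\delta_iv_{m_++i}$ for $i\le k$, and $v_{m_++i}$ for $k<i\le m_-$.

For $\ell=(\ell_+,\ell_-)$, the equation $M^0(\frac d{dt})\ell=0$ says that $\ell_{+,i}=-\ell_{-,i}\in\ker\delta_i(\frac d{dt})$ for $i\le k$, and that all other components vanish. Hence $\delta(\frac d{dt})$ annihilates $\ker M^0(\frac d{dt})$, and
$$\mathfrak B=\{M^0_+(\tfrac d{dt})\ell_+\mid M^0(\tfrac d{dt})\ell=0\}. \tag{15}$$
The top square block of $V^{-1}M^0$ has determinant $\delta$. So $NM^0=\delta I$ for some polynomial matrix $N$.

Choose constant matrices $J_\pm$ with $m_\pm$ columns and $\pm J_\pm^T\Sigma J_\pm>0$. Fix an integer $h\ge\max(1,\deg M^0)$, and put
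$$M=[M_+\ \ M_-]:=M^0+\delta^2W,\qquad W:=c(1+\xi)^h[J_+\ \ J_-]+W_0+\xi W_1,$$
where $W_0,W_1$ are real constant matrices of norm less than $1$.

The polynomial $\delta$ has no imaginary root. Therefore $M/(c\delta^2(1+\xi)^h)$ tends to $[J_+\ \ J_-]$ as $c\to\infty$, uniformly on $\mathbb I$ and in $W_0,W_1$. Fix $c$ large. Then $\mathfrak B_\pm:=\operatorname{im}M_\pm(\frac d{dt})$ is controllable, has $m_\pm$ inputs, and is strictly $\pm\Sigma$-dissipative by Lemma 2.3.

Next we choose $W_0,W_1$ so that $M(\lambda)$ has full column rank whenever $\delta(\lambda)\ne0$. Since $M$ has more rows than columns, the rank deficient matrices of its size have codimension at least $2$, both over $\mathbb R$ and over $\mathbb C$. The map $(W_0,W_1)\mapsto W_0+\lambda W_1$ is onto the real matrices if $\lambda$ is real, and onto the complex matrices otherwise.

So the pairs $(W_0,W_1)$ that fail at a given $\lambda$ have real codimension at least $2$ for real $\lambda$, and at least $4$ for nonreal $\lambda$. These values of $\lambda$ range over sets of dimension $1$ and $2$, respectively. The pairs that fail somewhere thus form a semialgebraic set of positive codimension, and we choose a pair outside it.

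We claim that $\ker M(\frac d{dt})=\ker M^0(\frac d{dt})$. The factorization
$$M=(I+\delta WN)M^0$$
gives one inclusion. For the other, let $M(\frac d{dt})\ell=0$. Since $M(\lambda)$ is injective away from the roots of $\delta$, its Smith form shows that a power of $\delta$ annihilates $\ell$. The function $M^0(\frac d{dt})\ell$ is then annihilated both by this power and by $\det(I+\delta WN)$. The latter is congruent to $1$ modulo $\delta$, so the two polynomials are coprime. Hence $M^0(\frac d{dt})\ell=0$, as claimed.

Finally,
$$\mathfrak B_+\cap\mathfrak B_-=\{M_+(\tfrac d{dt})\ell_+\mid M(\tfrac d{dt})\ell=0\}.$$
On this kernel $M_+$ and $M^0_+$ act in the same way, because they differ by a multiple of $\delta$. By (15), the intersection equals $\mathfrak B$. This completes the proof of Theorem 3.4. $\square$

## 7 Splittings with one dissipative half

One may also ask whether a closed loop could contain a passive plant, with no condition on the controller. This question is NP-hard.

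**Theorem 7.1.** *The following problem is NP-hard. Given $\Sigma=\operatorname{diag}(-1,I)$ and a polynomial matrix with rational coefficients that defines an asymptotically stable autonomous behavior $\mathfrak B$, decide whether $\mathfrak B$ has a splitting in which $\mathfrak B_+$ is $\Sigma$-passive and $\mathtt m(\mathfrak B_+)=\sigma_+$. The same holds with "strictly $\Sigma$-dissipative" in place of "$\Sigma$-passive".*

The reduction uses one fixed scalar function.

**Lemma 7.2.** *For every $\eta>0$ there is a polynomial $g$ in $\zeta=(1-\xi)/(1+\xi)$, with rational coefficients, that has the following properties as a function of $\xi$:*

1. *$g(0)=g(\infty)=0$;*
2. *on the closed right half-plane, $g$ stays within distance $\eta$ of the segment $[-j,j]$;*
3. *$|g(j\omega_0)-j|\le\eta$ for some real $\omega_0\ne0$.*

**Proof.** Let $f$ be the Riemann map from the right half-plane onto the rectangle $|\operatorname{Re}z|<\eta/8$, $|\operatorname{Im}z|<1$, normalized by $f(1)=0$ and $f'(1)>0$. It commutes with conjugation and extends to a homeomorphism of the closures. Thus $f(0)$ and $f(\infty)$ are real, and $f(j\omega_0)=j$ for some finite $\omega_0\ne0$.

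As a function of $\zeta$, the map $f$ lies in the disc algebra and has real Taylor coefficients. So it is uniformly within $\eta/8$ of a polynomial $f_1$ in $\zeta$ with rational coefficients. The values $\alpha,\beta$ of $f_1$ at $\zeta=1,-1$ have modulus at most $\eta/4$. Take $g=f_1-\frac{1+\zeta}2\alpha-\frac{1-\zeta}2\beta$. Then $|g-f|\le5\eta/8$, and all three properties follow. $\square$

**Proof of Theorem 7.1.** We reduce from set splitting, which is NP-complete [3, Problem SP4]. An instance is a list of triples of indices from $\{1,\dots,\nu\}$, with repeated indices allowed. One asks for a choice of $\nu$ signs such that no triple has three equal signs.

**Construction.** Let $\mathtt w=\nu+2$. Write row vectors as $z=(s,y,u)$, with $s,y$ scalar, and put
$$q(z):=-z\Sigma z^*=|s|^2-|y|^2-\|u\|^2.$$
Let $\Gamma_1,\dots,\Gamma_h$ be the matrices of the following maps:

- $z\mapsto(4\nu u_i,\ 2s,\ 0)$, for each index $i$;
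- $z\mapsto(0,\ \nu(u_a+u_b+u_c),\ 0)$, for each triple $(a,b,c)$.

They are all strictly triangular for the ordering $u,s,y$ of the coordinates.

Fix $g$ from Lemma 7.2 with $\eta=1/300$, and let $e$ be its degree in $\zeta$. There is a constant $\kappa$ such that $|g(\lambda)|\le\kappa\min(|\lambda|,|\lambda|^{-1})$ on the closed right half-plane. These data do not depend on the instance.

Choose a polynomially bounded integer $\tau>\max(|\omega_0|,|\omega_0|^{-1})$ with $\kappa\sum_k\|\Gamma_k\|\le\eta\tau$, and set
$$p(\xi):=\prod_{k=1}^h(\xi+\tau^{2k})^e,\qquad R(\xi):=p(\xi)\Big(I+\sum_{k=1}^hg(\xi/\tau^{2k})\Gamma_k\Big).$$
This polynomial matrix has leading coefficient $I$ and can be computed in polynomial time. Since $\det R=p^{\mathtt w}$, its behavior $\mathfrak B$ is asymptotically stable.

All lags are equal. So the halves $\mathfrak B_+$ with $\sigma_+$ inputs that occur in splittings are exactly those given by a single law $zR$, with $z$ real, constant and nonzero. Put $z(\lambda):=zR(\lambda)/p(\lambda)$. By Proposition 2.1(2), for $\lambda\in\mathbb I$ the matrix $\Sigma$ is positive semidefinite on $\mathfrak B_+(\lambda)$ if and only if $q(z(\lambda))\ge0$. It is positive definite there if and only if $q(z(\lambda))>0$.

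**An estimate.** Let $\lambda$ lie in the closed right half-plane or be $\infty$. At most one $k$ satisfies $\tau^{-1}<|\lambda|/\tau^{2k}<\tau$. All other $k$ have $|g(\lambda/\tau^{2k})|\le\kappa/\tau$. Hence there are a $k$ and a $t\in[-1,1]$ with
$$\|z(\lambda)-z-jt\,z\Gamma_k\|\le\eta(\|z\|+\|z\Gamma_k\|).$$
Since $z$ is real, $q(z+jt\,z\Gamma_k)=q(z)+t^2q(z\Gamma_k)$. Using $2\sqrt2\,\eta+2\eta^2\le1/100$, we obtain
$$\big|q(z(\lambda))-q(z)-t^2q(z\Gamma_k)\big|\le\tfrac1{100}\big(\|z\|^2+\|z\Gamma_k\|^2\big). \tag{16}$$
Moreover, for each $k$, inequality (16) holds with $t=1$ at $\lambda=j\omega_0\tau^{2k}$.

**From signs to a plant.** Given a valid choice of signs, take $z=(1,0,u)$ with $u_i=\pm1/(2\nu)$ accordingly. Then $q(z)\ge3/4$, and each $z\Gamma_k$ equals $(\pm2,2,0)$ or $(0,\pm\frac12,0)$. By (16),
$$q(z(\lambda))\ge\tfrac34-\tfrac14-\tfrac1{10}>0$$
on the closed right half-plane and at $\infty$. By Lemma 2.3, $\mathfrak B_+$ has a strict storage matrix $K$.

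The same bound shows that the first entry of $zR$ has full degree and is Hurwitz. So the last $\nu+1$ variables are inputs, and the corresponding state matrix is Hurwitz. With these inputs set to zero, the supply is nonpositive, so $x^TKx$ decreases strictly to $0$ along every nonzero trajectory. Hence $K>0$. Thus $\mathfrak B_+$ is both passive and strictly dissipative.

**From a plant to signs.** If $\mathfrak B_+$ is passive or strictly dissipative, then $q(z(\lambda))\ge0$ on $\mathbb I$. At $\infty$ this gives $q(z)\ge0$. We may therefore normalize $s=1$, and then $q(z)\le1$ and $\|z\|^2\le2$.

Put $\theta_i=\nu u_i$. Applying (16) with $t=1$ to the two kinds of $\Gamma_k$ gives
$$16.16\,\theta_i^2\ge2.94,\qquad 0.99\,(\theta_a+\theta_b+\theta_c)^2\le1.02.$$
So $|\theta_i|>0.4$ for every $i$, and $|\theta_a+\theta_b+\theta_c|<1.1$ for every triple. The signs of the $\theta_i$ therefore solve the instance. $\square$

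## 8 RLC realizability

Let $w=(v,i)$ consist of $N$ voltages and $N$ currents, and put
$$\Sigma=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad\Omega=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.$$
An RLCT network consists of finitely many resistors, inductors, capacitors and ideal transformers. An RLCTG network may also contain gyrators. We use the following result of Hughes [5, Theorems 9 and 13, Remark 16], [6], [7, Theorems 7 and 17], stated for smooth trajectories.

**Proposition 8.1.** *A behavior $\ker R(\frac d{dt})\in\mathfrak L^{2N}$ is the port behavior of an RLCTG network if and only if it has $N$ inputs and is $\Sigma$-passive. It is the port behavior of an RLCT network if and only if, in addition, $R\Omega R^T=0$.*

An autonomous behavior is therefore never a port behavior. It can, however, appear inside a circuit. Connect two $N$-ports port by port, so that the first has port variables $(v,i)$ and the second has $(v,-i)$. Let $\mathfrak B_+$ and $\mathfrak B_-$ be the sets of trajectories $(v,i)$ that they allow. We call $\mathfrak B_+\cap\mathfrak B_-$ the *junction behavior*.

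The connection is *well posed* if $(\mathfrak B_+,\mathfrak B_-)$ is a splitting of the junction behavior. This excludes, for example, two bare capacitors in parallel. It holds whenever $\Sigma$ is definite on $\mathfrak B_+(\infty)$ or on $\mathfrak B_-(\infty)$, that is, whenever one network is strictly dissipative at infinite frequency.

**Theorem 8.2.** *Let $\mathfrak B\in\mathfrak L^{2N}$ be autonomous, with representation (2).*

1. *$\mathfrak B$ is the junction behavior of a well-posed connection of two RLCTG networks if and only if (4) has a solution with $\mathcal L\ge0$, $Y>0$ and $D\Sigma$ hyperbolic.*
2. *The same holds for RLCT networks after adding the linear constraints that $\Omega D\Sigma$ and $\Omega CA^kL\Sigma$, for $0\le k<n$, are symmetric.*
3. *If $\mathfrak B$ has no nonzero static law, that is, if $C$ has full row rank, then hyperbolicity of $D\Sigma$ follows from the other conditions. Both criteria are then LMIs.*

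**Proof. (1):** A passive splitting has $N$ inputs in each half. The claim follows from Lemma 4.1 and Proposition 8.1.

**(2):** For a half with $N$ inputs, the identity $R_\pm\Omega R_\pm^T=0$ says that the bilinear form $u^T\Omega u'$ vanishes on $\mathfrak B_\pm(\lambda)$ for all but finitely many $\lambda$. This property is unaffected by reversing the currents. By (7) and the Cayley–Hamilton theorem, the added constraints say that
$$S^T\Omega+\Omega S=0. \tag{17}$$

If the form vanishes on both eigenspaces of an involution $S(\lambda)$, then (17) holds, as one sees by testing it on pairs of eigenvectors. Since Lemma 4.1 provides a solution with $S^2=I$, the constraints are necessary.

Conversely, assume (17). Let the columns of $Z$ be a basis of $\mathcal X_\pm(S(\lambda))$, and write $S(\lambda)Z=Z\Lambda$. Then
$$\Lambda^T(Z^T\Omega Z)+(Z^T\Omega Z)\Lambda=0.$$
No two eigenvalues of $\Lambda$ add up to zero, so $Z^T\Omega Z=0$. By (9) and Proposition 8.1, both halves can be realized without gyrators.

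**(3):** Since $Y>0$ and $AY+YA^T\le0$, the matrix $I-A$ is nonsingular. Suppose that $D\Sigma$ has an eigenvalue $j\alpha$ with $\alpha$ real. By Lemma 3.6, there is a nonzero complex row $r$ with $rS(1)=j\alpha r$. Put $p=rC(I-A)^{-1}$ and $z=(p,r)$. Then
$$pA+rC=p,\qquad pL+rD=j\alpha\,r\Sigma^{-1},$$
and therefore
$$0\le z\mathcal Lz^*=2\operatorname{Re}\big(-pYp^*+j\alpha\,r\Sigma^{-1}r^*\big)=-2pYp^*.$$
Hence $p=0$ and $rC=0$. This contradicts the full row rank of $C$. $\square$

No strictness or controllability is assumed in Theorem 8.2, so it covers lossless networks such as those of Example 5.2. The nullator $v=i=0$, whose non-realizability as a port is discussed in [13], is the case $n=0$. Here $D=I$ is a solution, and the corresponding circuit consists of two unit resistors connected to each other.

## 9 Concluding remarks

For a constant nonsingular supply rate, we have found all behaviors that are the intersection of a controllable strictly dissipative behavior and a controllable strictly anti-dissipative one. When the halves have fewer than $\mathtt w$ inputs in total, the answer depends only on the location and geometric multiplicities of the modes. When they form a feedback loop, it depends on an LMI and on finitely many rank conditions.

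The LMI is exact because every solution, whether or not it is an involution, separates the equations of the loop into two dissipative groups. This argument uses the constraints on both halves, and the problem with only one constraint is NP-hard.

The same method describes the junction behaviors of well-posed connections of passive networks. We have not treated ill-posed connections, or non-strict dissipativity with indefinite storage functions. In both cases the lags of the halves need not be those of the intersection, so the algebra $\mathcal A(\mathfrak B)$ no longer accounts for all candidates.

## References

[1] N. Cohen and I. Lewkowicz, Convex invertible cones and the Lyapunov equation, *Linear Algebra and its Applications*, vol. 250, pages 105–131, 1997.

[2] J. C. Doyle, T. T. Georgiou and M. C. Smith, The parallel projection operators of a nonlinear feedback system, *Systems & Control Letters*, vol. 20, pages 79–85, 1993.

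[3] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[4] I. Gohberg, P. Lancaster and L. Rodman, *Indefinite Linear Algebra and Applications*, Birkhäuser, 2005.

[5] T. H. Hughes, A theory of passive linear systems with no assumptions, *Automatica*, vol. 86, pages 87–97, 2017.

[6] T. H. Hughes, Passivity and electric circuits: a behavioral approach, in *Proceedings of the IFAC World Congress*, 2017.

[7] T. H. Hughes, On reciprocal systems and controllability, arXiv:1712.09436.

[8] A. Jokić and I. Nakić, On structured Lyapunov functions and dissipativity in interconnected LTI systems, arXiv:1905.05854.

[9] S. Z. Khong and A. van der Schaft, Converse passivity theorems, arXiv:1701.00249.

[10] J. W. Polderman and J. C. Willems, *Introduction to Mathematical Systems Theory: A Behavioral Approach*, Springer, 1998.

[11] A. Rantzer, On the Kalman–Yakubovich–Popov lemma, *Systems & Control Letters*, vol. 28, pages 7–10, 1996.

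[12] M. Repášová and H. J. van Waarde, A generalized stability theorem for interconnections of dissipative behaviors, arXiv:2609.15765.

[13] K. Selvaraj, M. N. Belur and R. Abdulrazak, Dissipative systems: uncontrollability, observability and RLC realizability, arXiv preprint, October 2011.

[14] J. C. Willems, Paradigms and puzzles in the theory of dynamical systems, *IEEE Transactions on Automatic Control*, vol. 36, pages 259–294, 1991.

[15] J. C. Willems and K. Takaba, Dissipativity and stability of interconnections, *International Journal of Robust and Nonlinear Control*, vol. 17, pages 563–586, 2007.

[16] J. C. Willems and H. L. Trentelman, On quadratic differential forms, *SIAM Journal on Control and Optimization*, vol. 36, pages 1703–1749, 1998.
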